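# Relative-Error Angle Embeddings from Phase-only Measurements

Claude

*Autonomous unpublished manuscript*

Abstract—**We show that the phases of complex Gaussian measurements preserve the angles between real signals within a factor $1\pm\epsilon$, however small the angles are. For any set of unit vectors, $O(\epsilon^{-2}\omega^2)$ measurements suffice with high probability, where $\omega$ is the Gaussian width of its normalized secants. The angle is computed from the two phase vectors by an explicit estimator that does not use the matrix. For $K$-sparse signals in $\mathbb R^N$ the count is $O(\epsilon^{-2}K\log(eN/K))$. For $K\ge2$ and small $\epsilon$, this order of Gaussian measurements is necessary for every estimator that does not use the matrix, even one given the magnitudes. We also study the mean phase difference used in earlier work. On sparse signals with $K\ge3$, it admits a multiplicative lower bound, at a logarithmically larger cost that we determine, but no multiplicative upper bound.**

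## I. Introduction

Random linear measurements preserve geometry at every scale. The Johnson-Lindenstrauss (JL) lemma, the restricted isometry property (RIP) of compressive sensing (CS), and Gordon's theorem all bound the *relative* change in the distance between two signals [1]–[3].

Boufounos [4] showed that some geometry survives when only the phases of complex measurements are kept. The mean phase difference of two sparse signals approximates their angle within an *additive* error $\epsilon$. Such a guarantee cannot resolve angles below $\epsilon$, and [4] suggested that it could be tightened. Exact reconstruction has since been proved by other means [5]–[7], but to our knowledge the embedding itself has remained additive.

Here we remove the additive error, for real signals and Gaussian matrices. Our main result, Thm. 3.3, recovers all angles in an arbitrary set of unit vectors within a factor $1\pm\epsilon$ from phases alone. It uses the same order of measurements as Gordon's theorem for linear maps, with no extra logarithm, and it tolerates a fraction of order $\epsilon$ of corrupted phases. The count is optimal for $K$-sparse signals, $K\ge2$ and $\epsilon$ small, among estimators that do not use the matrix (Thm. 4.1).

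To obtain this we replace the mean phase difference by a bounded statistic whose scale adapts to the pair of signals. Thm. 4.2 gives a multiplicative lower bound for the mean on sparse signals, and shows that the mean cannot match the new statistic when $K\ge3$.

Section II reviews earlier work and our tools. Section III constructs the embedding, Section IV treats optimality and the mean phase difference, and Section V concludes. Each result is stated at the end of the argument that proves it.

## II. Background

### A. Linear Embeddings

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. The Gaussian width of a bounded set is $\omega(\mathcal U)=E\sup_{\mathbf u\in\mathcal U}\langle\mathbf g,\mathbf u\rangle$, with $\mathbf g$ standard normal. Let $\mathcal T\subset\mathbb R^N$ be a set of at least two unit vectors, which we may take to be closed. Its secant set is

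$$\mathcal V=\left\{\frac{\mathbf x'-\mathbf x}{\|\mathbf x'-\mathbf x\|_2}:\ \mathbf x\ne\mathbf x'\in\mathcal T\right\}.$$

By Gordon's theorem [3], a scaled Gaussian matrix with $M\ge C\epsilon^{-2}\omega(\mathcal V)^2$ rows preserves all distances in $\mathcal T$ within a factor $1\pm\epsilon$, with high probability. For finite sets, $\omega(\mathcal V)^2\le C\log|\mathcal T|$. For the set $\mathcal S_K$ of $K$-sparse unit vectors, $\omega(\mathcal V)^2\le CK\log(eN/K)$.

### B. Phase-Only and 1-bit Compressive Sensing

Let $\mathbf A\in\mathbb C^{M\times N}$ have rows $\mathbf a_m$, and let the real and imaginary parts of its entries be independent standard normal variables. The measurements of $\mathbf x$ are $\mathbf y=\angle(\mathbf A\mathbf x)$, with $\angle0=0$. For two unit vectors, write

$$\theta=\arccos\langle\mathbf x,\mathbf x'\rangle,\quad d_\angle=\frac\theta\pi,\quad \Delta_m=\angle e^{i(y'_m-y_m)},\quad D=\frac1{\pi M}\sum_m|\Delta_m|.$$

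For a uniform angle $\phi$, the numbers $\Re(e^{i\phi}\mathbf a_m\mathbf x)$ and $\Re(e^{i\phi}\mathbf a_m\mathbf x')$ differ in sign with probability $|\Delta_m|/\pi$. Hence $D$ is an average of 1-bit Hamming distances, and $E|\Delta_m|=\theta$. The main theorem of [4] states that, with high probability,

$$|D-d_\angle|\le\epsilon\ \text{ on }\mathcal S_K\quad\text{if}\quad M\ge C\epsilon^{-2}K\log\frac{eN}{K\epsilon}.\tag{1}$$

This parallels the binary embedding of [8]. Bilyk and Lacey [9] removed $\epsilon$ from the logarithm in the binary case, and Oymak and Recht [10] treated general sets and local embeddings. A finite binary code, however, cannot give relative error on an infinite set [11].

For phases, Jacques and Feuillen [5] proved exact recovery of a fixed signal. Chen and Ng [6] made it uniform, and Chen, Ng and Scarlett [7] added instance optimality and robustness to corruptions. These works prove the RIP for an auxiliary matrix built from both $\mathbf A$ and $\mathbf y$. They do not give a near-isometry between signals and their phase vectors.

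### C. Probabilistic Tools

Besides the inequalities of Chernoff, Hoeffding, Bernstein and McDiarmid, we use the following facts [12]–[14].

- **(T1) Sudakov.** $\mathcal U$ contains an $\eta$-net of log-cardinality at most $C\omega(\mathcal U)^2/\eta^2$.
- **(T2) Majorizing measures.** $\mathcal U$ has nested partitions $\mathcal A_n$, with $|\mathcal A_n|\le2^{2^n}$, such that $\sum_n2^{n/2}\operatorname{diam}\mathcal A_n(\mathbf u)\le C\omega(\mathcal U)$ for all $\mathbf u$. Here $\mathcal A_n(\mathbf u)$ is the cell containing $\mathbf u$.
- **(T3) Chevet.** If $\mathcal U$ lies in the centered ball of radius $t$, then $\sup_{\mathcal U}\|\mathbf A\mathbf u\|_2\le C(\omega(\mathcal U)+t\sqrt M)$ with probability at least $1-2e^{-M}$.
- **(T4) Isoperimetry.** If $P(\mathbf g\in\mathcal B)\ge1/2$, then $P(\operatorname{dist}(\mathbf g,\mathcal B)>t)\le e^{-t^2/2}$.
- **(T5) Contraction.** If $\mathbf g_1,\dots,\mathbf g_k$ are independent standard normal vectors on a subspace and $\varphi$ is $\Lambda$-Lipschitz, then $E\sup_{\mathcal U}\sum_j[\varphi(\langle\mathbf g_j,\mathbf u\rangle)-E\varphi(\langle\mathbf g_j,\mathbf u\rangle)]\le2\Lambda\sqrt k\,\omega(\mathcal U)$.
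- **(T6) Symmetrization.** For a class of functions bounded by 1, independent random signs $\sigma_m$, and $t^2\ge8M$,
$$P\Big(\sup_f\Big|\sum_m(f(\mathbf a_m)-Ef)\Big|>t\Big)\le4P\Big(\sup_f\Big|\sum_m\sigma_mf(\mathbf a_m)\Big|>t/4\Big).$$

## III. Phase-Only Embeddings with Relative Error

### A. Estimating the Angle

For a scale $s\in\{1,\frac12,\frac14,\dots\}$, define

$$g_s(\phi)=\operatorname{sign}(\cos\phi)\Big(1-\frac{|\sin\phi|}s\Big)_+,\qquad Q_s=\frac1M\sum_mg_s(\Delta_m).$$

The function $g_s$ is bounded by 1 and is $1/s$-Lipschitz on the circle.

Its mean has a closed form. Fix $0<\theta<\pi$ and one row, and write the two linear measurements as $z$ and $z'=z\cos\theta+u\sin\theta$, with $u$ an independent copy of $z$. Let $R=|z|$ and let $G$ be an independent standard normal variable. Since $P(R>t)=e^{-t^2/2}$,

$$P(|G|<aR)=Ee^{-G^2/(2a^2)}=\frac a{\sqrt{1+a^2}},\qquad a>0.\tag{2}$$

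Let $0<t<\pi/2$ and $\alpha=\sin t\cot\theta$. Expanding $\Im(e^{it}z'\bar z)$ shows that $\operatorname{sign}\sin(t+\Delta)$ is distributed as $\operatorname{sign}(\alpha R+G)$, which has mean $\alpha/\sqrt{1+\alpha^2}$. The same holds for $\operatorname{sign}\sin(t-\Delta)$. The average of these two signs is almost surely $\operatorname{sign}(\cos\Delta)\,1\{|\sin\Delta|<\sin t\}$. Averaging over $\sin t\in(0,s)$ gives

$$q_s:=Eg_s(\Delta)=\frac{s\cot\theta}{1+\sqrt{1+s^2\cot^2\theta}},\qquad\text{so}\qquad\cot\theta=\frac{2q_s}{s(1-q_s^2)}.\tag{3}$$

At $\theta=0$ and $\theta=\pi$ we have $q_s=1$ and $q_s=-1$, respectively.

The estimator inverts (3). Starting at $s=1$, halve $s$ until $Q_s\le1/2$, and output

$$\widehat d(\mathbf y,\mathbf y')=\frac1\pi\operatorname{arccot}\frac{2Q_s}{s(1-Q_s^2)}\in[0,1].\tag{4}$$

We set $\widehat d=1$ if the final $Q_s$ is $-1$, and $\widehat d=0$ if no scale qualifies. The search is finite, because $Q_s$ is constant once $s$ is below every nonzero $|\sin\Delta_m|$.

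### B. Comparing Nearby Pairs

A *triple* $p=(\mathbf x,\mathbf x',s)$ consists of distinct points of $\mathcal T$ and a scale $s\ge\theta/4$. We associate with it

$$\rho=\|\mathbf x'-\mathbf x\|_2,\qquad\mathbf v=(\mathbf x'-\mathbf x)/\rho,\qquad\lambda=\rho/s\le4.$$

Two triples $p,\tilde p$ are *$r$-close*, with anchors $\mathbf x_0,\mathbf x_0'\in\mathcal T$, if:

- $\mathbf x,\tilde{\mathbf x}$ are within $r^{10}$ of $\mathbf x_0$, and $\mathbf x',\tilde{\mathbf x}'$ are within $r^{10}$ of $\mathbf x'_0$;
- $|\lambda-\tilde\lambda|\le r^{10}$;
- either $s=\tilde s>r^5$ (the *coarse* case) or $s,\tilde s\le r^5$ (the *fine* case).

The phase is discontinuous at zero, so, as in [6], we set aside rows with small measurements. Let $r\le r_0$, a small absolute constant, and assume

$$\|\mathbf A\mathbf u\|_2\le C\sqrt M\quad\text{for all }\mathbf u\in\mathcal V.\tag{5}$$

Discard the rows on which one of the four signals has a linear measurement farther than $r^9$ from that of its anchor. Discard also those with $|\mathbf a_m\mathbf v|>1/r$ or $|\mathbf a_m\tilde{\mathbf v}|>1/r$. By (5) and Markov's inequality, at most $Cr^2M$ rows are lost. Consider a remaining row with $|\mathbf a_m\mathbf x_0|,|\mathbf a_m\mathbf x'_0|\ge r$.

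Each of the four phases is within $Cr^8$ of its anchor's phase, which settles the coarse case. In the fine case, $\zeta=\mathbf a_m\mathbf v/\mathbf a_m\mathbf x$ satisfies $|\zeta|\le2r^{-2}$, and $\rho\le4r^5$. Therefore

$$\Delta_m=\angle(1+\rho\zeta)=\rho\,\Im\zeta+O(\rho^2|\zeta|^2),$$

so $\Delta_m=O(r^3)$ and $\Delta_m/s=\lambda\Im\zeta+O(r)$. Replacing $\mathbf x$ by $\mathbf x_0$ changes $\zeta$ by $O(r^6)$. The same computation applies to $\tilde p$, where replacing $\tilde\lambda$ by $\lambda$ costs $O(r^8)$. We have proved the following.

**Lemma 3.1:** Assume (5), and let $p,\tilde p$ be $r$-close with $r\le r_0$. With at most $Cr^2M$ exceptions, the rows with $|\mathbf a_m\mathbf x_0|,|\mathbf a_m\mathbf x_0'|\ge r$ have the following properties. In the coarse case, $\Delta_m$ and $\tilde\Delta_m$ are within $Crs$ on the circle. In the fine case, both have positive cosine and

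$$\frac{\Delta_m}s=\lambda\Im\frac{\mathbf a_m\mathbf v}{\mathbf a_m\mathbf x_0}+O(r),\qquad\frac{\tilde\Delta_m}{\tilde s}=\lambda\Im\frac{\mathbf a_m\tilde{\mathbf v}}{\mathbf a_m\mathbf x_0}+O(r).$$

These expansions also hold with $\sin\Delta_m,\sin\tilde\Delta_m$ in place of $\Delta_m,\tilde\Delta_m$.

### C. Uniform Concentration

Fix $W\ge\max\{1,\omega(\mathcal V)\}$ and put $\kappa=W^2/M$. We show that $|Q_s-q_s|\le C\sqrt\kappa$ for all triples at once. We may assume that $\kappa$ is below a small constant, since otherwise the claim is trivial. Let $\mathbf f(p)\in\mathbb R^M$ have entries $g_s(\Delta_m)$.

The difficulty is that $f_m$ varies with $\mathbf a_m\mathbf v$ at the rate $1/|\mathbf a_m\mathbf x|$, which has infinite second moment. However, $f_m$ vanishes unless $\mathbf a_m\mathbf v$ lies in a thin strip, and this restores a moment above two. We then chain, splitting each increment into a regular part and a peaky part in the manner of Mendelson [15].

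*Step 1: Partitions.* Let $r_\ell=2^{-\ell}$, and let $\ell_*$ be the first level with $r_{\ell_*}\le\kappa$. The part of $\mathcal T$ within distance $t$ of a point $\mathbf x\in\mathcal T$ lies in $\mathbf x+[0,t]\mathcal V$, so its width is at most $tW$. By (T1) it has a $t/2$-net of size $e^{CW^2}$. Iterating gives $r_\ell^{10}$-nets $\mathcal N_\ell\subset\mathcal T$ with $\log|\mathcal N_\ell|\le C(\ell+1)W^2$.

Apply (T2) to $\mathcal V$, and let $n_0=\lceil\log_2W^2\rceil$. At level $\ell$, classify a triple by:

- the nearest points of $\mathcal N_\ell$ to $\mathbf x$ and to $\mathbf x'$;
- the values $\lfloor\lambda/r_\ell^{10}\rfloor$ and $\max\{s,r_\ell^5\}$;
- the cell $\mathcal A_{n_0+\ell}(\mathbf v)$;
- its classes at all earlier levels.

This gives nested partitions with at most $\exp(C2^\ell W^2)$ classes. Triples in the level-$\ell$ class of $p$ are $r_\ell$-close. Their secants differ by at most $\delta_\ell(p)=\operatorname{diam}\mathcal A_{n_0+\ell}(\mathbf v)$, and

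$$\sum_\ell2^{\ell/2}\delta_\ell(p)\le C.\tag{6}$$

Fix a representative of each class, and write $p_\ell$ for the level-$\ell$ representative of $p$.

*Step 2: Small measurements.* We claim that the following holds with probability at least $1-e^{-W^2}$. For all $\mathbf x_0\in\bigcup_{\ell\le\ell_*}\mathcal N_\ell$, all $t\in[\kappa^{1/3},1]$, and all $\mathbf v\in\mathcal V$ with $|\langle\mathbf v,\mathbf x_0\rangle|\le1/2$,

$$\#\{m:|\mathbf a_m\mathbf x_0|\le t\}\le Ct^2M,\tag{7}$$

$$\#\{m:|\mathbf a_m\mathbf x_0|\le t,\ |\langle\mathbf g_m,\mathbf v\rangle|\le t\}\le Ct^{9/4}M,\tag{8}$$

where $\mathbf g_m=\Im(e^{-i\angle(\mathbf a_m\mathbf x_0)}\mathbf a_m)$.

It suffices to treat dyadic $t$. Fix $\mathbf x_0$ and $t$, and let $I$ be the set in (7). Each row belongs to $I$ with probability at most $t^2/2$, so $|I|\le t^2M$ except with probability $e^{-t^2M/6}$.

Condition on such a value of $\mathbf A\mathbf x_0$. The $\mathbf g_m$ are then independent standard normal vectors on $\mathbf x_0^\perp$, and $\langle\mathbf g_m,\mathbf v\rangle$ has variance at least $3/4$. Let $\varphi(\xi)=\min\{1,(2-|\xi|t^{-1/4})_+\}$. The count in (8) is at most $Z=\sup_{\mathbf v}\sum_{m\in I}\varphi(\langle\mathbf g_m,\mathbf v\rangle)$, with the supremum over the allowed $\mathbf v$. By (T5) and $\sqrt\kappa\le t^{3/2}$,

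$$EZ\le Ct^{1/4}|I|+2t^{-1/4}\sqrt{|I|}\,W\le Ct^{9/4}M.$$

By McDiarmid's inequality, $Z\le EZ+t^{9/4}M$ except with probability $e^{-2t^{5/2}M}$. Thus each pair $(\mathbf x_0,t)$ fails with probability at most $2e^{-c\kappa^{5/6}M}$. There are at most $e^{C\kappa\log(1/\kappa)M}$ pairs, so the claim follows for small $\kappa$.

*Step 3: Linear increments.* Write $\|\mathbf b\|_{(q)}=(M^{-1}\sum_m|b_m|^q)^{1/q}$. The set $\{\mathbf b\in\mathbb C^M:\|\mathbf b\|_{(34)}\le C\}$ has Gaussian measure at least $1/2$. Apply (T4) and a union bound over all classes and levels. With probability at least $1-e^{-W^2}$, the secants $\mathbf v,\tilde{\mathbf v}$ of every pair $(p_\ell,p_{\ell+1})$ satisfy

$$\mathbf A(\mathbf v-\tilde{\mathbf v})=\mathbf b+\mathbf e,\quad\|\mathbf b\|_{(34)}\le C\delta_\ell(p),\quad\|\mathbf e\|_2\le C2^{\ell/2}W\delta_\ell(p).\tag{9}$$

By (6), $\delta_{\ell_*}(p)\le C\sqrt\kappa$. Apply (T3) to $\mathcal V$ and to the elements of $\mathcal V-\mathcal V$ of norm at most $C\sqrt\kappa$. With probability at least $1-4e^{-M}$, (5) holds and the secants of every pair $(p,p_{\ell_*})$ satisfy

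$$\|\mathbf A(\mathbf v-\tilde{\mathbf v})\|_2\le CW.\tag{10}$$

From now on, fix a matrix satisfying (5) and (7)–(10).

*Step 4: Nonlinear increments.* Let $p,\tilde p$ share a class at level $\ell\le\ell_*$, and put $r=r_\ell$. We claim that there are a set $J$ and weights $h_m\ge0$ with

$$|f_m(p)-f_m(\tilde p)|\le Cr+2\cdot1\{m\in J\}+h_m|\mathbf a_m(\mathbf v-\tilde{\mathbf v})|,\tag{11}$$

$$|J|\le C(r^2+\kappa^{2/3})M,\qquad\|\mathbf h\|_{(17/8)}\le C.$$

This is trivial for $r>r_0$. Otherwise, let $J$ contain the exceptions of Lemma 3.1 and the rows on which an anchor has a measurement of modulus at most $\max\{r,\kappa^{1/3}\}$. The bound on $|J|$ follows from (7). In the coarse case, (11) holds with $\mathbf h=\mathbf 0$.

In the fine case, for $m\notin J$,

$$f_m(p)=\Big(1-\lambda\frac{|\langle\mathbf g_m,\mathbf v\rangle|}{|\mathbf a_m\mathbf x_0|}\Big)_++O(r),$$

and likewise for $\tilde p$ with $\tilde{\mathbf v}$. Set $h_m=\lambda/|\mathbf a_m\mathbf x_0|$ if $m\notin J$ and at least one of these two main terms is nonzero. Set $h_m=0$ otherwise. Then (11) holds, and $h_m\le4\kappa^{-1/3}$.

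If $h_m\ge4/t$, then $|\mathbf a_m\mathbf x_0|\le t$, and one of $|\langle\mathbf g_m,\mathbf v\rangle|$, $|\langle\mathbf g_m,\tilde{\mathbf v}\rangle|$ is at most $t$. Also $|\langle\mathbf v,\mathbf x_0\rangle|\le\rho/2+r^{10}\le1/2$, and similarly for $\tilde{\mathbf v}$. Hence (8) gives $\#\{m:h_m\ge4/t\}\le Ct^{9/4}M$ for all $0<t\le1$. Since $17/8<9/4$, integrating this tail bounds $\|\mathbf h\|_{(17/8)}$.

*Step 5: Chaining.* Insert (9) into (11). Since $\frac8{17}+\frac1{34}=\frac12$, Hölder's inequality gives

$$\|(h_mb_m)_m\|_2\le C\sqrt M\,\delta_\ell(p),\qquad\|(h_me_m)_m\|_1\le C2^{\ell/2}W\sqrt M\,\delta_\ell(p).$$

Split $J$ into parts of sizes at most $Cr_\ell^2M$ and $C\kappa^{2/3}M$. Then $\mathbf f(p_{\ell+1})-\mathbf f(p_\ell)$ is the sum of two vectors:

- one of $\ell_2$ norm at most $C\sqrt M(r_\ell+\delta_\ell(p))$;
- one of $\ell_1$ norm at most $C2^{\ell/2}W\sqrt M\delta_\ell(p)+C\kappa^{2/3}M$.

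Let $\boldsymbol\sigma$ be a vector of independent random signs. Apply Hoeffding's inequality to the first vectors and to the vectors $\mathbf f(p_0)$, with a union bound over classes and levels. With probability at least $1-e^{-W^2}$, all $p$ and $\ell<\ell_*$ satisfy $|\langle\boldsymbol\sigma,\mathbf f(p_0)\rangle|\le CW\sqrt M$ and

$$|\langle\boldsymbol\sigma,\mathbf f(p_{\ell+1})-\mathbf f(p_\ell)\rangle|\le C2^{\ell/2}W\sqrt M\,(r_\ell+\delta_\ell(p))+C\kappa^{2/3}M.$$

At the last level, (10), (11) and the Cauchy-Schwarz inequality give

$$\|\mathbf f(p)-\mathbf f(p_{\ell_*})\|_1\le C\kappa^{2/3}M+CW\sqrt M.$$

Summing, with (6) and $(\ell_*+1)\kappa^{2/3}\le C\sqrt\kappa$, yields $\sup_p|\langle\boldsymbol\sigma,\mathbf f(p)\rangle|\le CW\sqrt M$. Now apply (T6).

The argument also applies to the triples with $s=1$ when $g_1$ is replaced by $|\phi|/\pi$. Only the coarse case occurs there, and it uses only boundedness and the Lipschitz property.

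**Proposition 3.2:** Let $W\ge\max\{1,\omega(\mathcal V)\}$. With probability at least $1-Ce^{-W^2}$, all $\mathbf x,\mathbf x'\in\mathcal T$ and all scales $s\ge\theta/4$ satisfy

$$|Q_s-q_s|\le CW/\sqrt M\qquad\text{and}\qquad|D-d_\angle|\le CW/\sqrt M.$$

### D. Stable Angle Embedding

It remains to turn additive error in $Q_s$ into relative error in the angle. Suppose $|Q_s-q_s|\le\delta\le0.1$ at all scales $s\ge\theta/4$, and write $\widehat\theta=\pi\widehat d$. If $\theta=0$, no scale qualifies and $\widehat\theta=0$. Assume $\theta>0$.

If the search stops at $s=1$, then $\widehat\theta=\pi/2-2\arctan Q_1$ and $\theta=\pi/2-2\arctan q_1$. Since $q_1\le0.6$, we have $\theta\ge0.4$. Hence $|\widehat\theta-\theta|\le2\delta\le5\delta\theta$.

Otherwise $q_1>0.4$, so $\theta<\pi/2$. By (3), $q_s\le s/(2\theta)$, so the scale in $[\theta/4,\theta/2)$ has $Q_s\le1/2$. The search therefore stops at some $s\ge\theta/4$. At that scale $q_s\le0.6$, and (3) gives $q_s\ge q_{2s}/2\ge0.2$. The function $\log(2q/(1-q^2))$ is Lipschitz on $[0.1,0.6]$, so

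$$|\log\tan\widehat\theta-\log\tan\theta|\le C\delta.$$

The derivative of $\log\theta$ with respect to $\log\tan\theta$ is $\sin\theta\cos\theta/\theta\le1$. Thus $|\log(\widehat\theta/\theta)|\le C\delta$.

Finally, changing $k$ of the $\Delta_m$ changes each $Q_s$ by at most $2k/M$. Taking $W^2=c\epsilon^2M$ in Prop. 3.2 proves our main result.

**Theorem 3.3:** Let $\mathcal T\subset\mathbb R^N$ be a set of unit vectors with secant set $\mathcal V$, let $0<\epsilon<1$, and let $\mathbf A$ be complex Gaussian with

$$M\ge C\epsilon^{-2}\omega(\mathcal V)^2.$$

With probability at least $1-Ce^{-c\epsilon^2M}$, all $\mathbf x,\mathbf x'\in\mathcal T$ satisfy

$$(1-\epsilon)\,d_\angle(\mathbf x,\mathbf x')\le\widehat d(\mathbf y,\mathbf y')\le(1+\epsilon)\,d_\angle(\mathbf x,\mathbf x').\tag{12}$$

On the same event, (12) still holds after any $c\epsilon M$ entries of $\mathbf y$ and $\mathbf y'$ are changed arbitrarily. In particular, $M\ge C\epsilon^{-2}K\log(eN/K)$ suffices for $\mathcal S_K$, and $M\ge C\epsilon^{-2}\log|\mathcal T|$ suffices for a finite set.

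Compared with (1), the error falls from $\epsilon$ to $\epsilon d_\angle$, the logarithm no longer contains $\epsilon$, and the signal model is arbitrary.

### E. Reconstruction

Let $\tilde{\mathbf y}$ be the phases of an unknown $\mathbf x\in\mathcal T$, with at most $c\epsilon M$ corrupted entries. On the event of Thm. 3.3, $\mathbf x$ is the only zero in $\mathcal T$ of

$$\mathbf u\mapsto\widehat d\big(\tilde{\mathbf y},\angle(\mathbf A\mathbf u)\big).$$

Thus the embedding itself guarantees exact identification. The value at any candidate $\mathbf u\in\mathcal T$ also equals its true angular error within a factor $1\pm\epsilon$. Since (12) is uniform, this holds for candidates computed from the same $\mathbf A$ and $\tilde{\mathbf y}$. The output of any decoder into $\mathcal T$ can therefore be certified without fresh measurements.

## IV. Optimality and the Mean Phase Difference

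### A. Number of Measurements

We show that an accurate embedding would detect a sparse perturbation of the row covariance. We then apply the second-moment method used for such detection problems in [16].

Let $2\le K\le N$ and $\epsilon\le1/20$. Suppose a fixed measurable function $F$ satisfies, with probability at least $2/3$,

$$|F(\mathbf A\mathbf x,\mathbf A\mathbf x')-d_\angle(\mathbf x,\mathbf x')|\le\epsilon\quad\text{for all }\mathbf x,\mathbf x'\in\mathcal S_K.\tag{13}$$

Let $k=\min\{K,\lfloor N/2\rfloor\}$, and form $2k$ disjoint blocks of $n=\lfloor N/(2k)\rfloor$ coordinates. Draw $\mathbf u$ with one entry $\pm k^{-1/2}$ in each of the first $k$ blocks, with independent uniform positions and signs. Draw $\mathbf u'$ independently in the same way on the other blocks. Put $\tau=\sin(3\pi\epsilon)<1/2$ and $\mathbf B=\tau(\mathbf u\mathbf u'^T+\mathbf u'\mathbf u^T)$.

Let $P_0$ be the law of $\mathbf A$. Let $P_1$ be the mixture in which, given $\mathbf B$, the $2M$ real and imaginary rows are independent $N(0,\mathbf I+\mathbf B)$.

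Consider the event that $|F(\mathbf A\mathbf u,\mathbf A\mathbf u')-1/2|\le\epsilon$ for every possible $(\mathbf u,\mathbf u')$. By (13), its $P_0$-probability is at least $2/3$. Under $P_1$, the measurements of the drawn pair have the $P_0$-law of those of a pair in $\mathcal S_K$ with $d_\angle=1/2-3\epsilon$. So its $P_1$-probability is at most $1/3$. The total variation distance is thus at least $1/3$, and $\chi^2(P_1\|P_0)\ge4/9$.

Let tildes denote an independent draw, and put $\alpha=\langle\mathbf u,\tilde{\mathbf u}\rangle$ and $\alpha'=\langle\mathbf u',\tilde{\mathbf u}'\rangle$. Gaussian integration gives

$$1+\chi^2=E\det(\mathbf I-\mathbf B\tilde{\mathbf B})^{-M}=E(1-\tau^2\alpha\alpha')^{-2M}\le\big(Ee^{2M\tau^2\alpha^2}\big)^2.$$

The variable $k\alpha$ is a sum of $k$ independent terms with moment generating function

$$1+(\cosh t-1)/n\le e^{Ct^2/\log(en)}.$$

To check this bound, use $\cosh t-1\le t^2e^{|t|}$ for $|t|\le\frac12\log(en)$, and bound the left side by $e^{|t|}$ otherwise. So $\alpha$ is subgaussian with variance proxy $C/(k\log(en))$. If $M\tau^2\le ck\log(en)$, then $Ee^{2M\tau^2\alpha^2}\le1.1$ and $\chi^2<4/9$, a contradiction. Since $k\log(en)\ge cK\log(eN/K)$, we obtain the following.

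**Theorem 4.1:** Let $2\le K\le N$ and $0<\epsilon\le1/20$, and let $\mathbf A$ be complex Gaussian. If a fixed measurable $F$ satisfies (13) with probability at least $2/3$, then $M\ge c\epsilon^{-2}K\log(eN/K)$.

Thus neither keeping the magnitudes nor accepting additive error lowers the order of $M$ in the sparse case of Thm. 3.3.

### B. The Mean Phase Difference

We now return to the statistic $D$ of [4], on $\mathcal T=\mathcal S_K$. Let $\epsilon$ be below a small absolute constant $\epsilon_0$, and put

$$L=\log\frac1\epsilon,\qquad H=K\log\frac{eN}{K\epsilon},\qquad M_\epsilon=\epsilon^{-2}LH.$$

In the notation of Section III-A, $|\Delta|\le\pi\tan\theta\,|u/z|$ for $\theta\le1$, and $P(|u/z|>t)=1/(1+t^2)$. Since also $|\Delta|\le\pi$, for every $\theta$ we have

$$P(|\Delta|>t)\le C\theta^2/t^2.\tag{14}$$

*Sufficiency.* Let $M\ge CM_\epsilon$. Take $\epsilon^{10}$-nets of $\mathcal S_K$ (the anchors) and of $\mathcal V$, both of size at most $e^{CH}$. By (T3) and Chernoff's bound, two properties hold with probability at least $1-Ce^{-H}$:

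- $\|\mathbf A\mathbf u\|_2\le C\sqrt M\|\mathbf u\|_2$ for all $4K$-sparse $\mathbf u$;
- each anchor has at most $\epsilon^2M$ measurements of modulus below $\epsilon$.

For the lower bound on $D$, give each pair of distinct signals the scale $s\in[\theta/4,\theta/2)$, and set $X_m(p)=\min\{|\Delta_m|/s,1/\epsilon\}$. By (14), $EX_m\ge\theta/s-C\epsilon$ and $EX_m^2\le CL$. Group these triples into $e^{CH}$ classes of $\epsilon$-close triples whose secants differ by at most $2\epsilon^{10}$. By Bernstein's inequality, except with probability $e^{-H}$, a fixed representative of every class satisfies

$$\frac1M\sum_mX_m(p)\ge\frac\theta s-C\epsilon.\tag{15}$$

Within a class, $|\mathbf a_m(\mathbf v-\tilde{\mathbf v})|\le\epsilon^9$ on all but $C\epsilon^2M$ rows. Lemma 3.1 then gives $|X_m(p)-X_m(\tilde p)|\le C\epsilon$ outside $C\epsilon^2M$ rows, and those rows change the average by at most $C\epsilon$.

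Moreover, $|\theta/s-\tilde\theta/\tilde s|\le C\epsilon$. In the coarse case this follows from $|\theta-\tilde\theta|\le C\epsilon^{10}$, and in the fine case from $\theta/s=\lambda+O(\rho^2)$. So (15) extends to all pairs, and $D\ge(1-C\epsilon)d_\angle$.

For the upper bound, (14) gives $E\Delta^2\le CL(\theta+\epsilon)^2$. By Bernstein's inequality, except with probability $e^{-H}$, all pairs of anchors satisfy $D\le d_\angle+\epsilon(d_\angle+\epsilon)$. As in Section III-B, the phases of a signal and of its anchor are within $C\epsilon^8$ outside $C\epsilon^2M$ rows, so their mean phase difference is at most $C\epsilon^2$. The triangle inequality gives $D\le(1+\epsilon)d_\angle+C\epsilon^2$ for all pairs. Replacing $\epsilon$ by $\epsilon/C$ removes the constants in both bounds.

*Necessity.* Let $K\ge3$ and $M\le cM_\epsilon$. Put $\eta=\epsilon^{c_0}$, with a small constant $c_0$ fixed below. There are $(K-1)$-sparse unit vectors $\mathbf x_1,\dots,\mathbf x_n$ on the first $N-1$ coordinates whose pairwise angles have sine at least $\eta$, with $n\ge2$ and $\log n\ge cH$. Indeed, a volume packing on one support gives $\log n\ge cKL$. When $N\ge CK$, the standard packing of supports gives $\log n\ge cK\log(eN/K)$. Take the larger family.

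Let $\mathbf e_N$ be the last coordinate vector. For the pair $\mathbf x_j$ and $\mathbf x_j\cos t+\mathbf e_N\sin t$, almost surely, as $t\downarrow0$,

$$\frac D{d_\angle}\to\frac1M\sum_mY_{mj},\qquad Y_{mj}=\Big|\Im\frac{\mathbf a_m\mathbf e_N}{\mathbf a_m\mathbf x_j}\Big|.$$

We omit $m$ when considering one row. By (2), $P(Y_j>t)=1-t/\sqrt{1+t^2}$, so $EY_j=1$. Put $B=\epsilon^{-1/2}$ and $U_j=\min\{Y_j,B\}$. Then $EU_j^2\ge cL$ and $E(Y_j-U_j)\le C/B$.

Write $z_j=\mathbf a\mathbf x_j$. Integrating the planar normal density gives

$$E\big[|z_k|^{-1}\mid z_j\big]\le\frac C{\max\{\sin\theta_{jk},\,|z_j\cos\theta_{jk}|\}}.$$

Hence $EU_jU_k\le2E|z_jz_k|^{-1}\le C\log(e/\eta)$ for $j\ne k$. For small enough $c_0$ and $\epsilon_0$, it follows that

$$E(U_j-U_k)^2\ge cL\qquad(j\ne k).\tag{16}$$

Let $S_{mj}=\sum_{i\le m}(1-Y_{ij})$. We bound its maximum over $j$ through the soft maximum familiar from Gaussian comparison arguments [17],

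$$\Phi_m(\beta)=E\log\Big(\frac1n\sum_je^{\beta S_{mj}}\Big).$$

Take $\beta=C_1\epsilon/L$, with $C_1$ fixed below and $\epsilon_0$ so small that $\beta B\le1$. Jensen's inequality and $e^{-t}\le1-t+\min\{t,t^2\}$ for $t\ge0$ give, for $m\le M$,

$$\Phi_m(\beta)\ge0,\qquad\Phi_m(2\beta)\le C\beta^2LM\le\tfrac12\log n.$$

The last inequality holds if the constant in $M\le cM_\epsilon$ is small enough.

Let $\mu_j\propto e^{\beta S_{mj}}$ be probability weights. The variable $-\log\sum_j\mu_j^2$ lies in $[0,\log n]$ and has mean $\log n+2\Phi_m(\beta)-\Phi_m(2\beta)\ge\frac12\log n$. Concavity of $1-e^{-t}$ gives

$$E\Big(1-\sum_j\mu_j^2\Big)\ge\frac14.\tag{17}$$

Now add an independent row. For $0\le t\le\beta$, the probability weights proportional to $\mu_je^{-tU_j}$ lie between $e^{-\beta B}\mu_j$ and $e^{\beta B}\mu_j$. Taylor's formula for the part $U_j$ and Jensen's inequality for the part $Y_j-U_j$ therefore yield

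$$\log\sum_j\mu_je^{\beta(1-Y_j)}\ge\beta\Big(1-\sum_j\mu_jY_j\Big)+\frac{\beta^2}{4e}\sum_{j,k}\mu_j\mu_k(U_j-U_k)^2-\beta(e^{\beta B}-1)\sum_j\mu_j(Y_j-U_j).$$

Taking expectations and using (16) and (17),

$$\Phi_{m+1}(\beta)-\Phi_m(\beta)\ge c\beta^2L-C\beta^2\ge c'\beta^2L,$$

where $c'>0$ does not depend on $C_1$. Thus $E\max_jS_{Mj}\ge\Phi_M(\beta)/\beta\ge c'\beta LM$. This equals $\epsilon M$ for $C_1=1/c'$.

*The additive floor.* Let $K\ge3$ and $k=\min\{M,\lfloor(K-1)/2\rfloor\}$. Some unit $\mathbf x$ on the first $K$ coordinates is annihilated by the first $k$ rows. Almost surely, some unit $\mathbf v\perp\mathbf x$ on those coordinates is annihilated by none of them. The signals $\mathbf x\cos t\pm\mathbf v\sin t$ have opposite phases on these rows for every small $t>0$.

**Theorem 4.2:** Let $\mathbf A$ be complex Gaussian, $1\le K\le N$ and $0<\epsilon\le\epsilon_0$, and let $M_\epsilon=\epsilon^{-2}\log(1/\epsilon)\,K\log(eN/(K\epsilon))$.

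(a) If $M\ge CM_\epsilon$, then with probability at least $1-C(K\epsilon/(eN))^K$, all pairs in $\mathcal S_K$ satisfy
$$(1-\epsilon)d_\angle\le D\le(1+\epsilon)d_\angle+\epsilon^2.$$

(b) If $K\ge3$ and $M\le cM_\epsilon$, then $E\sup_{\mathbf x\ne\mathbf x'\in\mathcal S_K}(1-D/d_\angle)\ge\epsilon$.

(c) If $K\ge3$, then almost surely $\mathcal S_K$ contains pairs with arbitrarily small $d_\angle$ and $D\ge\min\{1,\lfloor(K-1)/2\rfloor/M\}$.

When $M\ge CM_\epsilon$, part (a) bounds the expectation in (b) by $C\epsilon$. So $M_\epsilon$ is the correct order for the expected worst-case contraction, and both of its logarithms are needed.

## V. Discussion and Conclusion

For real signals and Gaussian matrices, phases alone preserve angles with relative error, at the measurement count of Gordon's theorem. The choice of statistic matters. The mean phase difference is sensitive to measurements near zero, which cause both its additive floor and its extra logarithms. The estimator (4) limits the influence of each measurement and has neither defect.

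We have not optimized the constants, and we do not claim that $\widehat d$ is a metric. Our lower bounds concern sparse signals and Gaussian matrices, and Thm. 4.1 does not apply to estimators that use $\mathbf A$. We leave open whether (12) extends to complex signals or to structured matrices.
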